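# A Smoothing Newton Method That Solves Well-Scaled Gaussian Second-Order Cone and Linear Programs in Polylogarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random second-order cone programs with $n$ variables and $m$ cones of average dimension $d=n/m$. The constraint matrix is Gaussian, and the remaining data are generated from a strictly feasible primal-dual pair. We assume that this pair is well scaled, that no cone is much larger than the average, and that the ratio of constraints to variables stays away from 0 and 1. For $\exp(-n)\le\varepsilon\le1/2$, we prove that with high probability a smoothing Newton method reduces the root-mean-square Fischer-Burmeister residual to $\varepsilon$ by solving $O(R\log(2m)\log(m/\varepsilon))$ linear systems, where $R=(1+(\log m)/d)^{1/2}$. Only $O(R\log(1/\varepsilon))$ matrices are factorized, a number independent of the dimension when $d\ge\log m$. Linear programs of this model are solved exactly with $O(\log^{5/2}n)$ linear systems, with high probability, if no component of the generating pair is superpolynomially small. The proof rests on a finite-dimensional comparison between the solution of a random monotone equation and a uniform point on the sphere.

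## 1. Introduction

This paper is concerned with the second-order cone program (SOCP)

$$\text{minimize } c^\top x\quad\text{subject to } Ax+b=0,\quad x\in\mathcal K, \tag{1}$$

where $A\in\mathbf R^{\ell\times n}$ and $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset\mathbf R^n$ is a product of second-order cones $\mathcal K^{n_i}=\{(z_1,z_2)\in\mathbf R\times\mathbf R^{n_i-1}\mid z_1\ge\|z_2\|\}$. Linear programming (LP) is the case $n_1=\dots=n_m=1$. The optimality conditions of (1) form the complementarity problem

$$x\in\mathcal K,\quad y\in\mathcal K,\quad\langle x,y\rangle=0,\quad F(x,y,p):=\begin{bmatrix}A^\top p-y+c\\ Ax+b\end{bmatrix}=0. \tag{2}$$

We ask how many Newton equations are needed for (2) when $A$ has independent standard Gaussian entries and

$$b=-A\bar x,\qquad c=\bar y-A^\top\bar p \tag{3}$$

for fixed $\bar x,\bar y\in\operatorname{int}\mathcal K$ and $\bar p\in\mathbf R^\ell$. The algorithm is not told $\bar x,\bar y,\bar p$. For LP, this model is due to Todd [1].

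The question is suggested by Narushima, Ogasawara, and Hayashi [2], who proved global and quadratic convergence of a smoothing Newton method with a controlled smoothing parameter. They tested it on problems of the form (3), with bounded rather than Gaussian entries. The average number of Newton equations fell from 8.99 to 7.01 as $n$ grew from 20 to 1000. Their theory gives no bound on this number.

Insensitivity to the dimension has also long been observed for interior-point methods, but the proved bounds grow like a power of the number of cones. The standard worst-case bound is $O(\sqrt m\log(1/\varepsilon))$ [3]. For LP, $m$ can be replaced by the rank up to logarithmic factors [4], which does not help when $\ell$ and $n-\ell$ are proportional to $n$. Dai et al. [5] recently obtained a polynomial bound for a smoothing Newton method.

Probabilistic analyses have not removed the power. For versions of Todd's model, Ye [6] gave a bound of $O(\sqrt n\log n)$ iterations, and Anstreicher et al. [7] gave $O(n\log n)$. The smoothed analysis in [8] also retains a square root. Mizuno, Todd, and Ye [9] anticipated a logarithmic dependence on $n$. Their argument is explicitly heuristic, since it treats the scaled null space at each iterate as a fresh random subspace although the iterate depends on it. We know of no earlier proof of a bound that is polylogarithmic in both $n$ and $1/\varepsilon$ for this model, even for LP.

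We prove such a bound under Assumption 1 of Section 5. That assumption requires $\ell/n$ to be bounded away from 0 and 1, $n_i=O(n/m)$, and $\bar x,\bar y$ to be well scaled. The argument has three parts.

(i) We give a smoothing Newton method whose cost is governed by the largest relative speed of a *single block* along the smoothing path (Proposition 5). The worst-case analysis uses the Euclidean norm of all these speeds, which equals $\sqrt m$.

(ii) We deal with the dependence between the path and the matrix. For a smooth strictly monotone gradient equation on a random subspace, a normalization of the solution has density at most $\sqrt{2\pi n}$ on the unit sphere. Given the solution, the rest of the subspace is uniform up to a polynomial factor (Theorem 7).

(iii) We apply (ii) to a point of the path and then to its tangent. This shows that every block has speed $O(R)$ with high probability, however small the smoothing parameter is (Theorem 10). The complexity bounds follow (Theorem 11 and Corollary 12).

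Several ingredients have precedents. The inner iteration combines Nesterov-Todd scaling [10], the Peaceman-Rachford iteration [11], and the device of modifying a barrier outside a box, used in [12]. Asymptotic Gaussian descriptions of solutions of random convex problems are known from message passing, which also uses repeated conditioning [13], and from Gaussian min-max comparison [14]. The proof of Theorem 7 uses the double fibration technique of [15].

Sections 2 and 3 contain preliminaries and describe the smoothing path. Section 4 presents the algorithm and its deterministic analysis. Section 5 treats random problems.

We write $x=(x^1,\dots,x^m)$ with $x^i\in\mathbf R^{n_i}$, and $x\succeq y$ if $x-y\in\mathcal K$. The norm $\|\cdot\|$ is Euclidean. The orthogonal projection of $z$ onto a subspace $V$ is $z_V$, and the same notation is used for restriction to a set of coordinates or blocks. Arithmetic is exact.

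## 2. Some Preliminaries

On one block, the Jordan product is $x\circ y=L_xy=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$, with identity $e=(1,0)$. Every $x$ has a spectral factorization $x=\lambda_1s^{\{1\}}+\lambda_2s^{\{2\}}$, where

$$\lambda_j(x)=x_1+(-1)^j\|x_2\|,\qquad s^{\{j\}}=\tfrac12\bigl(1,(-1)^jx_2/\|x_2\|\bigr).$$

Any unit vector replaces $x_2/\|x_2\|$ if $x_2=0$. In dimension one, $\lambda_1=\lambda_2=x$ and $s^{\{j\}}=1/2$. A scalar function $\psi$ acts by $\psi(x)=\sum_j\psi(\lambda_j)s^{\{j\}}$.

These operations extend blockwise to $\mathbf R^n$, so that $\|e\|^2=m$. We let $|x|_\infty$ be the largest absolute spectral value over all blocks, and we put $P(x):=2L_x^2-L_{x^2}$.

**Property 1** (see [3, 16]).

(a) $\max_i\|x^i\|\le|x|_\infty\le\sqrt2\max_i\|x^i\|$, and $-|x|_\infty e\preceq x\preceq|x|_\infty e$.

(b) If $\psi$ is $\vartheta$-Lipschitz on $\mathbf R$, then $\|\psi(x)-\psi(\tilde x)\|\le\vartheta\|x-\tilde x\|$.

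(c) Let $x\in\operatorname{int}\mathcal K$. The $i$th diagonal block of $P(x)$ has the eigenvalues $\lambda_j(x^i)^2$ with eigenvectors $s^{\{j\}}$. If $n_i\ge3$, it also has the eigenvalue $\lambda_1(x^i)\lambda_2(x^i)$ with multiplicity $n_i-2$. Moreover, $P(x^{-1})=P(x)^{-1}$, $P(x)^{-1}x=x^{-1}$, and the derivative of $x\mapsto x^{-1}$ is $-P(x)^{-1}$.

(d) Let $w,x\in\operatorname{int}\mathcal K$ and $S=P(w)^{1/2}$. Then $S\mathcal K=\mathcal K$, $Se=w$, and $(S^{-1}x)^{-1}=Sx^{-1}$.

Part (b) follows from the blockwise identity $\|x-\tilde x\|^2=\sum_{j,l}(\lambda_j-\tilde\lambda_l)^2\langle s^{\{j\}},\tilde s^{\{l\}}\rangle$, whose weights are nonnegative. Since every $e^i$ is a unit vector, we also have

$$\|Te\|^2\le\operatorname{tr}T^2\quad\text{for every symmetric block-diagonal }T. \tag{4}$$

**Property 2** (see [17]). Let $\gamma$ be a standard Gaussian vector.

(a) If $f$ is 1-Lipschitz and $a\ge0$, then $\Pr(f(\gamma)\ge\mathbf Ef(\gamma)+a)\le\exp(-a^2/2)$.

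(b) If $Q$ is an orthogonal projection of rank $r$, then $\Pr(\|Q\gamma\|^2\le r/4)\le\exp(-r/4)$.

## 3. Smoothed Fischer-Burmeister Function and the Smoothing Path

In Sections 3 and 4, $A$ is any matrix of full row rank and (3) holds. Put $\mathcal L:=\ker A$. Then $F(x,y,p)=0$ holds for some $p$ exactly when $x\in\bar x+\mathcal L$ and $y\in\bar y+\mathcal L^\perp$.

As in [2], define

$$\phi_t(x,y):=x+y-(x^2+y^2+2t^2e)^{1/2},\qquad H_t:=(\phi_t,F),\qquad H_{\rm FB}:=H_0 .$$

Problem (2) is the equation $H_{\rm FB}=0$. For $t>0$, we have [18]

$$\phi_t(x,y)=0\iff x\in\operatorname{int}\mathcal K,\ y=t^2x^{-1}\iff x+y=\bigl((x-y)^2+4t^2e\bigr)^{1/2}. \tag{5}$$

Thus $H_t=0$ describes the central path. By strict feasibility, it has a unique solution $(x(t),y(t),p(t))$, which is smooth in $t>0$ [3].

We will use the bound

$$\|\phi_0(x,y)\|\le(2+\sqrt2)\langle x,y\rangle^{1/2}\qquad(x,y\in\mathcal K). \tag{6}$$

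To see this, let $z=x-[x-y]_+$ be the natural residual, where $[\cdot]_+$ is the projection onto $\mathcal K$. The vectors $x-z$ and $y-z$ lie in $\mathcal K$ and are orthogonal. Hence $\langle x,y\rangle=\|z\|^2+\langle x-z,y\rangle+\langle x,y-z\rangle\ge\|z\|^2$. Finally, $\|\phi_0(x,y)\|\le(2+\sqrt2)\|z\|$ by [19].

At a point of the path, let a dot denote $(t/2)\,d/dt$, and put

$$D:=t^2P(x)^{-1},\qquad u:=P(x)^{-1/2}\dot x,\qquad \nu(t):=|2u-e|_\infty .$$

We call $\nu$ the *speed*. Differentiating $y=t^2x^{-1}$ gives

$$\dot y=y-D\dot x,\qquad \dot x=tD^{-1/2}u\in\mathcal L,\qquad \dot y=tD^{1/2}(e-u)\in\mathcal L^\perp . \tag{7}$$

**Lemma 1.** *We have $\nu(t)\le\sqrt{2m}$. If $0<t'<t$ and $a=\int_{t'}^t\nu(\tau)\,d\tau/\tau$, then*

$$\exp(-a)\,x(t)/t\preceq x(t')/t'\preceq\exp(a)\,x(t)/t .$$

*Proof.* By (7), $u\perp e-u$, so $\|2u-e\|=\|e\|=\sqrt m$. The curve $\chi=x(t)/t$ satisfies $d\chi/d\log t=P(\chi)^{1/2}(2u-e)$. Hence $-\nu\chi\preceq d\chi/d\log t\preceq\nu\chi$. Take the inner product with an arbitrary element of $\mathcal K$, integrate, and use the self-duality of $\mathcal K$. □

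## 4. Smoothing Newton Method and Its Convergence Properties

### 4.1. Algorithm

The inner iteration applies Newton's method, with a frozen Jacobian, to a scaled form of the last equation in (5). The nonlinear term is truncated at a radius $\rho$. The inner iterates need not lie in $\mathcal K$.

**Procedure 2** ($\operatorname{Inner}(w,t,\rho)$, for $w\in\operatorname{int}\mathcal K$, $t>0$, $\rho\ge1$). Put

$$S:=P(w)^{1/2},\quad \psi(\lambda):=\bigl(\min\{\lambda^2,\rho^2\}+4\bigr)^{1/2},\quad\vartheta:=\frac{\rho}{\sqrt{\rho^2+4}},\quad\delta:=\frac1{100\rho}.$$

Let $J$ be the least positive integer with $\vartheta^{J-1}\rho\sqrt m\le(1-\vartheta)\delta$, and set $z^{(0)}:=0$. For $j=1,\dots,J$, solve the linear system

$$F(x,y,p)=0,\qquad S^{-1}x+Sy=t\,\psi(z^{(j-1)}), \tag{8}$$

and set $z^{(j)}:=(S^{-1}x-Sy)/t$. If

$$\|z^{(J)}-z^{(J-1)}\|\le(1-\vartheta)\delta\quad\text{and}\quad|z^{(J)}|_\infty\le3\rho/4,$$

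report *success* and return the last $(x,y,p)$. Otherwise, report *failure*.

System (8) reduces to a system in $p$ with the positive definite matrix $AP(w)A^\top$. One factorization therefore serves all calls with the same $w$.

**Algorithm 3.**

*Step 0.* Choose $\varepsilon\in(0,1/2]$ and put $t_0:=(\log 3m)^{-1/4}$. Call $\operatorname{Inner}(e,t_0,\rho)$ for $\rho=1,2,4,\dots$ until it succeeds, and let $v^{(0)}=(x^{(0)},y^{(0)},p^{(0)})$ be its output. Set $\Delta:=1$ and $k:=0$.

*Step 1.* If $t_k\le\varepsilon/4$, return $v^{(k)}$.

*Step 2.* Call $\operatorname{Inner}(x^{(k)}/t_k,\ t_k\exp(-\Delta),\ 1)$. If it fails, halve $\Delta$ and repeat Step 2.

*Step 3.* Let $v^{(k+1)}$ be the output and put $t_{k+1}:=t_k\exp(-\Delta)$. Double $\Delta$, increase $k$ by one, and go to Step 1.

### 4.2. Global Convergence

**Lemma 4.** *In Procedure 2, $J=O(\rho^2\log(2m\rho))$. Moreover, the following statements hold, where $\hat z:=(S^{-1}x(t)-Sy(t))/t$.*

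(a) *If the procedure succeeds, then $0.97x(t)\preceq x\preceq1.03x(t)$ and $0.97y(t)\preceq y\preceq1.03y(t)$.*

(b) *If $|\hat z|_\infty\le\rho/2$, then the procedure succeeds.*

*Proof.* The bound on $J$ holds because $1/(1-\vartheta)=O(\rho^2)$. If $(\Delta x,\Delta y)$ is the difference of two solutions of $F=0$, then $S^{-1}\Delta x\perp S\Delta y$, so that

$$\|S^{-1}\Delta x\pm S\Delta y\|^2=\|S^{-1}\Delta x\|^2+\|S\Delta y\|^2. \tag{9}$$

The function $\psi$ is $\vartheta$-Lipschitz. By (9) and Property 1(b), the map $z^{(j-1)}\mapsto z^{(j)}$ is a $\vartheta$-contraction of $\mathbf R^n$. Let $z^*$ be its fixed point. The truncation is inactive when $|z|_\infty\le\rho$. By (5) and Property 1(d), we therefore have $z^*=\hat z$ whenever either of these vectors satisfies $|z|_\infty\le\rho$.

(a) Success gives $\|z^{(J)}-z^*\|\le\delta$. Hence $|z^*|_\infty\le\rho$ and $z^*=\hat z$. By (9), $|S^{-1}(x-x(t))|_\infty\le\sqrt2\,\delta t\le0.03\,t/(2\rho)$. The spectral values of $S^{-1}x(t)$ have the form $t(\lambda+\sqrt{\lambda^2+4})/2$ with $|\lambda|\le\rho$, so they are at least $t/(2\rho)$. This proves the claim for $x$, and the proof for $y$ is the same.

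(b) Here $z^*=\hat z$ and $\|z^{(j)}-\hat z\|\le\vartheta^j\rho\sqrt m/2$. Both tests are passed by the choice of $J$. □

**Proposition 5.** *Let $G\ge1$ and $\Delta_*\in(0,1]$ satisfy $|x(t_0)-y(t_0)|_\infty\le G$ and*

$$\int_{t\exp(-\Delta_*)}^{t}\nu(\tau)\frac{d\tau}\tau\le\frac15\qquad\text{whenever }\varepsilon/4\le t\le t_0. \tag{10}$$

*Then Algorithm 3 returns $v=(x,y,p)$ with*

$$x,y\in\operatorname{int}\mathcal K,\quad F(v)=0,\quad\langle x,y\rangle\le\varepsilon^2m,\quad\|H_{\rm FB}(v)\|\le\varepsilon\sqrt m. \tag{11}$$

*It uses $O(\Delta_*^{-1}\log(1/\varepsilon))$ factorizations, and the number of systems (8) that it solves is*

$$O\bigl(\Delta_*^{-1}\log(1/\varepsilon)\log(2m)+(G/t_0)^2\log(2mG/t_0)\bigr).$$

*Proof.* By Lemma 4(b), Step 0 ends with $\rho\le4G/t_0$. This accounts for one factorization and for the second term above.

Consider a call in Step 2 with $\Delta\le\Delta_*$, and put $t'=t_k\exp(-\Delta)$. By Lemmas 1 and 4(a), the spectral values of $\chi=S^{-1}x(t')/t'$ lie in $[0.79,1.27]$. Since $\hat z=\chi-\chi^{-1}$, we get $|\hat z|_\infty\le1/2$, and the call succeeds.

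It follows that $\Delta\ge\Delta_*/2$ throughout. Hence there are at most $1+2\Delta_*^{-1}\log(4/\varepsilon)$ successes in Step 2. The number of failures exceeds the number of successes by at most $\log_2(2/\Delta_*)$. Each call solves $O(\log 2m)$ systems.

Finally, Lemma 4(a) gives $\langle x,y\rangle\le1.03^2mt_k^2$, and (11) follows from (6). □

By Lemma 1, (10) always holds with $\Delta_*=1/(5\sqrt{2m})$. Thus the algorithm terminates on every strictly feasible primal-dual problem of full row rank. We now show that random problems allow a much larger $\Delta_*$.

## 5. Iteration Complexity on Random Problems

Put $q:=n-\ell$, $d:=n/m$, and $R:=(1+(\log m)/d)^{1/2}$.

**Assumption 1.** The entries of $A$ are independent standard Gaussian variables, (3) holds with fixed $\bar x,\bar y\in\operatorname{int}\mathcal K$, and there is a constant $B\ge2$ such that

(A1) $\ell\ge n/B$ and $q\ge n/B$;

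(A2) $n_i\le Bd$ for all $i$;

(A3) $|\bar x|_\infty\le B$, $|\bar y|_\infty\le B$, $\prod_i\lambda_1(\bar x^i)\ge B^{-m}$, and $\prod_i\lambda_1(\bar y^i)\ge B^{-m}$.

Condition (A3) holds for $\bar x=\bar y=e$. It also allows individual blocks to be very close to the boundary. For example, for cones of bounded size it holds with overwhelming probability for the vectors $\bar x,\bar y$ generated in [2], when their smaller spectral values are uniform on $(0,100]$. The Gaussian distribution is used to make $\mathcal L$ a uniformly distributed $q$-dimensional subspace.

### 5.1. A Comparison Theorem for Random Subspaces

This subsection does not involve cones. Let $E$ be a Euclidean space of dimension $N=q+\ell$, where $q,\ell\ge2$. Let $U\subset E$ be open and convex. Let $f:U\to E$ be smooth, with $D:=-f'(\xi)$ symmetric positive definite at every $\xi\in U$. We write $\eta=f(\xi)$, so that

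$$\langle\xi-\tilde\xi,\eta-\tilde\eta\rangle<0\qquad(\xi\ne\tilde\xi). \tag{12}$$

Given a $q$-dimensional subspace $\mathcal L$, we call $\xi$ a *solution* if $\xi\in\mathcal L$ and $\eta\in\mathcal L^\perp$. By (12), there is at most one. We call it *proper* if it belongs to

$$\Sigma:=\{\xi\in U\mid\xi\ne0,\ \eta\ne0,\ \langle\xi,\eta\rangle=0\}.$$

Define $\theta\in(0,\pi/2)$ by $\cos^2\theta=(\ell-1)/(N-2)$. For $\xi\in\Sigma$, put $\hat\xi=\xi/\|\xi\|$, $\hat\eta=\eta/\|\eta\|$, and

$$g:=\cos\theta\,\hat\xi-\sin\theta\,\hat\eta,\qquad s_0:=\frac{\|\xi\|}{\|\eta\|}\tan\theta,\qquad\text{so that}\quad\xi-s_0\eta=\frac{\|\xi\|}{\cos\theta}\,g. \tag{13}$$

Note that $\|g\|=1$. We also put $\Pi_s(D):=sD(I+sD)^{-1}$ for $s>0$, and

$$E':=\{\xi,\eta\}^\perp,\qquad Z:=\{\delta\in E\mid\langle\eta,\delta\rangle=\langle\xi,D\delta\rangle=0\}.$$

**Lemma 6.** *The map $\delta\mapsto\delta_{E'}$ is a bijection from $Z$ onto $E'$. The operator $D'$ on $E'$ defined by $D'\delta_{E'}=(D\delta)_{E'}$ for $\delta\in Z$ is symmetric positive definite, and $|\operatorname{tr}\Pi_s(D')-\operatorname{tr}\Pi_s(D)|\le3$ for all $s>0$.*

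*Proof.* Since $\langle\xi,\eta\rangle=0<\langle\xi,D\xi\rangle$, the vectors $\eta$ and $D\xi$ are linearly independent, and $\dim Z=N-2$. If $\delta\in Z$ and $\delta_{E'}=0$, then $\delta$ is a multiple of $\xi$, and $\langle\xi,D\delta\rangle=0$ forces $\delta=0$.

For $\delta,\tilde\delta\in Z$, we have $\tilde\delta\perp\eta$ and $D\delta\perp\xi$. Hence $\langle\tilde\delta_{E'},(D\delta)_{E'}\rangle=\langle\tilde\delta,D\delta\rangle$, which shows that $D'$ is symmetric positive definite.

In particular, $D$ and $D'$ have the same compression to $Z\cap\xi^\perp$. This subspace has codimension at most 3 in $E$ and at most 1 in $E'$. By interlacing, the numbers of eigenvalues of $D$ and $D'$ exceeding any $\lambda>0$ differ by at most 3. Integrating against $s(1+s\lambda)^{-2}d\lambda$ proves the last claim. □

**Theorem 7.** *Let $\mathcal L$ be uniformly distributed, and let $\sigma$ be the uniform probability measure on the unit sphere of $E$.*

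(a) *For every Borel set $\Omega$, the probability that there is a proper solution with $g\in\Omega$ is at most $\sqrt{2\pi N}\,\sigma(\Omega)$.*

(b) *For $a\ge0$, the probability that there is a proper solution with $|\operatorname{tr}\Pi_{s_0}(D)-q|\ge a+4$ is at most $\sqrt{2\pi N}\exp(-2a^2/N)$.*

(c) *Conditionally on the proper solution $\xi$, the subspace $\mathcal L':=\mathcal L\cap E'$ has a density with respect to the uniform distribution on the $(q-1)$-dimensional subspaces of $E'$. This density has $L^2$ norm at most $N$.*

*Proof.* We compute the Jacobians of $\mathcal L\mapsto\xi$ and $\xi\mapsto g$ and compare them.

*Step 1: a volume on $\Sigma$.* The gradient $\eta-D\xi$ of $\langle\xi,\eta\rangle$ does not vanish on $\Sigma$. Thus $\Sigma$ is a hypersurface with tangent space $\{\delta\mid\langle\eta,\delta\rangle=\langle\xi,D\delta\rangle\}$. On this space, the functional

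$$\varpi(\delta):=\frac{\langle\eta,\delta\rangle}{\|\xi\|\|\eta\|}=\frac{\langle\xi,D\delta\rangle}{\|\xi\|\|\eta\|}$$

has kernel $Z$. We assign unit volume to a basis $\delta_0,\dots,\delta_{N-2}$ if $\varpi(\delta_0)=1$ and the other vectors lie in $Z$ and project to an orthonormal basis of $E'$. This defines a smooth volume on $\Sigma$.

*Step 2: the law of $\xi$.* The map $\delta\mapsto\delta_{\mathcal L^\perp}+(D\delta)_{\mathcal L}$ is nonsingular because $D$ is positive definite. By the implicit function theorem, the subspaces with a proper solution form an open subset of the Grassmannian, on which $\xi$ depends smoothly on $\mathcal L$. The fiber over $\xi\in\Sigma$ consists of all $\mathcal L=\mathbf R\xi\oplus\mathcal L'$ with $\mathcal L'\subset E'$. Put $\mathcal L'':=\mathcal L^\perp\cap E'$.

A tangent vector at $\mathcal L$ is a linear map $X:\mathcal L\to\mathcal L^\perp$, measured in the Frobenius norm. The induced variation $\delta$ of $\xi$ satisfies

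$$\delta_{\mathcal L^\perp}=X\xi,\qquad(D\delta)_{\mathcal L}=X^\top\eta .$$

The fiber has tangent space $\{X\mid X\xi=0,\ X^\top\eta=0\}$. Its normal space has dimension $N-1$, with orthonormal coordinates

$$\langle\hat\eta,X\hat\xi\rangle=\varpi(\delta),\qquad(X\hat\xi)_{\mathcal L''}=\frac{\delta_{\mathcal L''}}{\|\xi\|},\qquad(X^\top\hat\eta)_{\mathcal L'}=\frac{(D\delta)_{\mathcal L'}}{\|\eta\|}.$$

So $\mathcal L\mapsto\xi$ is a submersion. The reciprocal of its normal Jacobian is $\|\xi\|^{1-\ell}\|\eta\|^{1-q}\det(D'|_{\mathcal L'})$, where $D'|_{\mathcal L'}$ denotes the compression of $D'$ to $\mathcal L'$.

Let $v_j$ be the area of the unit sphere in $\mathbf R^j$. The Grassmannian has volume $(v_1\cdots v_N)/(v_1\cdots v_q\cdot v_1\cdots v_\ell)$. The volume of a fiber divided by this volume is therefore $v_qv_\ell/(v_Nv_{N-1})$. By the Cauchy-Binet formula and symmetry, the mean of $\det(D'|_{\mathcal L'})$ over the fiber is $\mathsf e_{q-1}(D')/\binom{N-2}{q-1}$, where $\mathsf e_j$ is the $j$th elementary symmetric function of the eigenvalues. The coarea formula shows that $\xi$ has on $\Sigma$ the density

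$$\frac{v_qv_\ell}{v_Nv_{N-1}}\binom{N-2}{q-1}^{-1}\|\xi\|^{1-\ell}\|\eta\|^{1-q}\,\mathsf e_{q-1}(D'). \tag{14}$$

It also shows that the conditional density of $\mathcal L'$ is proportional to $\det(D'|_{\mathcal L'})$.

*Step 3: the map $\xi\mapsto g$.* The unit vector $g^\perp:=\sin\theta\,\hat\xi+\cos\theta\,\hat\eta$ is orthogonal to $g$. If $\xi,\tilde\xi\in\Sigma$ have the same $g$, then

$$\frac{\langle\xi,\tilde\eta\rangle}{\|\xi\|\|\tilde\eta\|}=\frac{\langle\tilde\xi,\eta\rangle}{\|\tilde\xi\|\|\eta\|}=-\sin\theta\cos\theta\,\bigl(1-\langle g^\perp,\tilde g^\perp\rangle\bigr)\le0 .$$

Then $\langle\xi-\tilde\xi,\eta-\tilde\eta\rangle\ge0$, and $\xi=\tilde\xi$ by (12). Thus $\xi\mapsto g$ is injective. Its differential is

$$\delta\longmapsto\varpi(\delta)\,g^\perp+\frac{\cos\theta}{\|\xi\|}(\delta+s_0D\delta)_{E'},$$

so its Jacobian is $(\cos\theta/\|\xi\|)^{N-2}\det(I+s_0D')$.

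Put $M:=\cos^{\ell-1}\theta\,\sin^{q-1}\theta$. The quotient of (14) by this Jacobian is $K\,\mathsf p(\xi)/v_N$, where

$$K:=\frac{v_qv_\ell}{v_{N-1}M}\binom{N-2}{q-1}^{-1},\qquad\mathsf p(\xi):=\frac{\mathsf e_{q-1}(s_0D')}{\det(I+s_0D')}.$$

Hence $g$ has density $K\,\mathsf p(\xi)$ with respect to $\sigma$ on the image of $\Sigma$.

*Step 4: proof of* (a) *and* (b). Let $\mathcal I:=\int_0^{\pi/2}\cos^{\ell-1}\varphi\,\sin^{q-1}\varphi\,d\varphi$. Then $v_N=v_qv_\ell\mathcal I$, and $M$ is the maximum of the integrand. The beta integral gives

$$\binom{N-2}{q-1}^{-1}=2(N-1)\int_0^{\pi/2}\cos^{2\ell-1}\varphi\,\sin^{2q-1}\varphi\,d\varphi\le(N-1)M\mathcal I .$$

Therefore

$$K\le(N-1)\frac{v_N}{v_{N-1}}=N\int_0^\pi\sin^N\varphi\,d\varphi\le\sqrt{2\pi N}.$$

The number $\mathsf p(\xi)$ is the probability that a sum of independent Bernoulli variables, whose means are the eigenvalues of $\Pi_{s_0}(D')$, equals $q-1$. Thus $\mathsf p\le1$, which proves (a). On the event in (b), Lemma 6 shows that the mean of this sum differs from $q-1$ by at least $a$. Hoeffding's inequality then gives $\mathsf p\le\exp(-2a^2/N)$, which proves (b).

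*Step 5: proof of* (c). In an eigenbasis of $D'$, the conditional density is a convex combination of the variables $Y_T/\mathbf EY_T$, where the $Y_T$ are the squared Plücker coordinates of $\mathcal L'$. Represent a uniform $\mathcal L'$ as the range of a Gaussian matrix $\Gamma$. Then $\det(\Gamma_T)^2=Y_T\det(\Gamma^\top\Gamma)$, and the two factors are independent. Also, $\det(\Gamma_T)^2$ is a product of independent chi-square variables with $1,\dots,q-1$ degrees of freedom. Hence

$$\frac{\mathbf EY_T^2}{(\mathbf EY_T)^2}\le\frac{\mathbf E\det(\Gamma_T)^4}{(\mathbf E\det(\Gamma_T)^2)^2}=\frac{q(q+1)}2\le N^2 .$$

The triangle inequality in $L^2$ completes the proof. □

### 5.2. Position of the Smoothing Path

From now on, Assumption 1 holds and $C$ denotes constants that depend only on $B$. In Sections 5.2 and 5.3, we suppose that $m\ge m_0$ and fix $t\in(0,t_*]$. Here $m_0$ is sufficiently large and $t_*$ is sufficiently small, both depending only on $B$.

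By (A3), the nonnegative numbers $\log(B/\lambda_1(\bar x^i))$ have average at most $2\log B$, and likewise for $\bar y$. Hence, for every $a>0$, there is $\omega(a)>0$, depending only on $a$ and $B$, such that

$$\min\{\lambda_1(\bar x^i),\lambda_1(\bar y^i)\}\ge\omega(a)\quad\text{for all but at most }am\text{ blocks}. \tag{15}$$

We use Section 5.1 with $U=\operatorname{int}\mathcal K-\bar x$ and $f(\xi)=t^2(\bar x+\xi)^{-1}-\bar y$. Writing $x=x(t)$ and $y=y(t)$, the solution is

$$\xi=x-\bar x,\qquad\eta=y-\bar y,$$

and $D$ is the matrix of Section 3. For $t<1/B$, (A3) gives $\bar y\ne t^2\bar x^{-1}$. So $\xi=0$ or $\eta=0$ would place a fixed nonzero vector in $\mathcal L^\perp$ or $\mathcal L$. The solution is therefore proper almost surely. Put

$$\Pi_s:=\Pi_s(D),\qquad W_s:=(\Pi_s(I-\Pi_s))^{1/2}=(sD)^{1/2}(I+sD)^{-1}.$$

We call $s$ *balanced* if $|\operatorname{tr}\Pi_s-q|\le n^{2/3}$. Balanced values exist because $\operatorname{tr}\Pi_s$ increases continuously from $0$ to $n$.

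**Lemma 8.** *There is $d_0$, depending only on $B$, such that the following statements hold with probability at least $1-n^{-13}$.*

(a) *$\|\xi\|,\|\eta\|\le C\sqrt m$, and $\|x^i\|,\|y^i\|\le CR$ for all $i$.*

(b) *For every balanced $s$, $\langle\xi,\Pi_s\xi\rangle\ge m/C$ and $\langle\eta,(I-\Pi_s)\eta\rangle\ge m/C$.*

(c) *If $d>d_0$, then $\operatorname{tr}W_s^2\ge n/C$ for every balanced $s$.*

*Proof.* With probability at least $1-n^{-14}$, a uniform unit vector $g$ satisfies

$$\|g^i\|\le\frac{CR}{\sqrt m}\ \text{ for all } i,\qquad\|g_T\|\le C\Bigl(\frac{|T|}n\Bigr)^{1/4}\ \text{ for every set } T\text{ of coordinates}, \tag{16}$$

and, for $z\in\{\bar x,\bar y\}$,

$$|\langle g,z\rangle|\le C\sqrt m\,n^{-1/4},\qquad\sum_i|\langle g^i,z^i\rangle|\le C\sqrt m\,(d^{-1/2}+n^{-1/4}). \tag{17}$$

To see this, write $g=\gamma/\|\gamma\|$ and apply Property 2 with a union bound. For (16), use $\log n\le d+\log m$ and the fact that at most $(3n/j)^j$ sets have size $j$. For (17), the function $\sum_i|\langle\gamma^i,z^i\rangle|$ has mean at most $Bm$ and Lipschitz constant at most $B\sqrt m$.

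By Theorem 7(a) and (b), with probability at least $1-n^{-13}$ the vector $g$ of (13) satisfies (16) and (17), and $s_0$ is balanced. The rest of the proof is deterministic. With $c_0:=(2B)^{-1/2}$, (13) and (A1) give

$$\langle\xi,g\rangle\ge c_0\|\xi\|,\qquad-\langle\eta,g\rangle\ge c_0\|\eta\|. \tag{18}$$

*Norm bounds.* From $\langle\xi,\eta\rangle=0$, we obtain

$$\langle x,\bar y\rangle+\langle\bar x,y\rangle=mt^2+\langle\bar x,\bar y\rangle\le(1+B^2)m. \tag{19}$$

Also, $\langle x^i,\bar y^i\rangle\ge\lambda_1(\bar y^i)\|x^i\|/\sqrt2$. By (16) and (A2), we can choose $a>0$ so that $\|g_{\mathcal J}\|\le c_0/2$ for every set $\mathcal J$ of at most $2am$ blocks. By (15), (19), and Markov's inequality, $\|\xi^i\|\le C$ outside such a set. Then (18) gives $c_0\|\xi\|\le(c_0/2)\|\xi\|+C\sqrt m$. Hence $\|\xi\|\le C\sqrt m$, and in the same way $\|\eta\|\le C\sqrt m$.

*Proof of* (b). Let $\mathcal J:=\{i\mid\lambda_1(x^i)\le t\}$. Outside $\mathcal J$, we have $\|y^i\|\le t$. Suppose that $|\mathcal J|\le a_1m$, where $a_1\le1/4$. Then (15) gives $\|\eta\|\ge(\omega(1/4)-t)\sqrt{m/2}$. On the other hand, (16) and (17) give

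$$-\langle\eta,g\rangle\le|\langle\bar y,g\rangle|+\|y\|\|g_{\mathcal J}\|+t\sqrt m\le C\sqrt m\,(n^{-1/4}+a_1^{1/4}+t).$$

This contradicts (18) if $a_1$, $t_*$, and $1/m_0$ are small. So $|\mathcal J|>a_1m$ for some $a_1>0$ depending only on $B$.

The largest eigenvalue of the $i$th block of $\Pi_s$ is $\mu_i:=st^2/(\lambda_1(x^i)^2+st^2)$. For balanced $s$, we have $\sum_i\mu_i\ge\operatorname{tr}\Pi_s/(Bd)\ge m/(2B^2)$. The set $\mathcal J$ carries the largest of the $\mu_i$, so

$$\sum_{i\in\mathcal J}\mu_i\ge2a_2m,\qquad a_2:=a_1/(4B^2).$$

Let $f_i\in\mathcal K^{n_i}$ be the unit multiple of the spectral vector $s^{\{1\}}$ of $x^i$. It is an eigenvector for $\mu_i$. Take $t_*\le\omega(a_2)/2$. If $i\in\mathcal J$ and $\lambda_1(\bar x^i)\ge\omega(a_2)$, then

$$-\langle\xi^i,f_i\rangle\ge(\omega(a_2)-t)\langle e^i,f_i\rangle\ge\omega(a_2)/\sqrt8 .$$

At most $a_2m$ blocks are excluded, and $\mu_i\le1$. Hence $\langle\xi,\Pi_s\xi\rangle\ge a_2\,\omega(a_2)^2m/8$. Interchanging $x$ and $y$ replaces $D$ by $D^{-1}$, and $\Pi_{1/s}(D^{-1})=I-\Pi_s$. This gives the other inequality.

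*Proof of* (a). By (b) and the norm bounds, both $s_0$ and $\tau/\sqrt m$ lie in $[1/C,C]$, where $\tau:=\|\xi\|/\cos\theta$. By (13), $x-s_0y=\bar x-s_0\bar y+\tau g$. Now (16) gives

$$\|x^i\|^2+s_0^2\|y^i\|^2=\|x^i-s_0y^i\|^2+2s_0t^2\le CR^2 .$$

*Proof of* (c). For a small $a\in(0,1/2)$, redefine $\mathcal J:=\{i\mid a\le\|y^i\|/\|x^i\|\le1/a\}$. We use $\xi^i-s_0\eta^i=\tau g^i$ to estimate $\langle\xi^i,\eta^i\rangle$. If $\|y^i\|<a\|x^i\|$, then

$$\langle\xi^i,\eta^i\rangle=s_0\|\eta^i\|^2+\tau\langle g^i,\eta^i\rangle\ge s_0\|\bar y^i\|^2-a\|x^i\|(2s_0B+\tau\|g^i\|)-\tau|\langle g^i,\bar y^i\rangle| .$$

If $\|x^i\|<a\|y^i\|$, then

$$s_0\langle\xi^i,\eta^i\rangle=\|\xi^i\|^2-\tau\langle g^i,\xi^i\rangle\ge\|\bar x^i\|^2-a\|y^i\|(2B+\tau\|g^i\|)-\tau|\langle g^i,\bar x^i\rangle| .$$

If $i\in\mathcal J$, we use $4s_0\langle\xi^i,\eta^i\rangle\ge-\tau^2\|g^i\|^2$. Summing, and applying (17) and the Cauchy-Schwarz inequality, we obtain

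$$0=\langle\xi,\eta\rangle\ge\frac1C\sum_{i\notin\mathcal J}\min\{\|\bar x^i\|,\|\bar y^i\|\}^2-Cm\bigl(a+d^{-1/2}+n^{-1/4}+\|g_{\mathcal J}\|^2\bigr),$$

with $C$ independent of $a$.

Suppose that $\sum_{i\in\mathcal J}n_i\le an$. Then $\|g_{\mathcal J}\|^2\le C\sqrt a$. Moreover, at least $m/(2B)$ blocks lie outside $\mathcal J$, so the sum above is at least $m/C$ by (15). This is a contradiction when $a$, $1/d_0$, and $1/m_0$ are small.

Fix such an $a$, and take $d_0\ge4/a$. Then $\sum_{i\in\mathcal J}(n_i-2)\ge an/2$. If $n_i\ge3$, the $i$th block of $D$ has the eigenvalue $t^2/(\lambda_1(x^i)\lambda_2(x^i))=\|y^i\|/\|x^i\|$ with multiplicity at least $n_i-2$. Therefore $\operatorname{tr}W_{s_0}^2\ge n/C$. Finally,

$$\frac{d\operatorname{tr}\Pi_s}{d\log s}=\operatorname{tr}W_s^2\ge\exp\bigl(-|\log(s/s_0)|\bigr)\operatorname{tr}W_{s_0}^2 .$$

Since $s_0$ is balanced and $n$ is large, every balanced $s$ satisfies $|\log(s/s_0)|\le1$. This proves (c). □

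### 5.3. Speed of the Smoothing Path

Once $x(t)$ is given, the tangent solves a linear equation on the remaining random subspace $\mathcal L'$. We can therefore use Theorem 7 again.

Put $\Lambda:=12\sqrt{\log n}$. Let $\mathcal Q$ be the set of nonzero spectral projections of $D$ that correspond to intervals. It has at most $n^2$ elements. We call $\gamma\in\mathbf R^n$ *typical* if, for all $Q\in\mathcal Q$ and all $i$,

$$\begin{aligned}&|\langle\gamma,Qz\rangle|\le\Lambda\|Qz\|\quad\text{for }z\in\{\xi,\eta,D^{1/2}e,D^{-1/2}e\},\\&\|Q\gamma\|^2\ge\tfrac14\operatorname{rank}Q\quad\text{if }\operatorname{rank}Q\ge\Lambda^2,\\&\|\gamma^i\|\le\sqrt{n_i}+\Lambda .\end{aligned} \tag{20}$$

This notion depends on $\mathcal L$ only through $x(t)$. By Property 2, an independent standard Gaussian vector is typical with probability at least $1-n^{-30}$.

**Lemma 9.** *With probability at least $1-n^{-13}$, there exist a balanced $s$, a typical $\gamma$, and real numbers $\kappa\ge0$, $\alpha$, $\beta$ such that*

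$$u=\Pi_se+W_sh,\qquad h=\kappa\gamma+\alpha\xi+\beta\eta. \tag{21}$$

*Proof.* By (7), the first equation holds for every $s>0$ with $h:=(\dot x-s\dot y)/(t\sqrt s)$. We must find a balanced $s$ for which this $h$ has the stated form.

Condition on $x(t)$. The equations $\langle\eta,\dot x\rangle=0$ and $\langle\xi,y-D\dot x\rangle=0$ place $\dot x$ in a translate of $Z$ that is determined by $x(t)$. Hence $\xi':=\dot x_{E'}$ and $\eta':=\dot y_{E'}$ satisfy

$$\eta'=\eta_0-D'\xi',\qquad\xi'\in\mathcal L',\qquad\eta'\in\mathcal L'', \tag{22}$$

where $\eta_0\in E'$ is determined by $x(t)$. If $\eta_0=0$, then $\xi'=\eta'=0$, and (21) holds with $\kappa=0$ and any balanced $s$.

Let $\eta_0\ne0$, and suppose first that $\mathcal L'$ is uniform. The solution of (22) is proper almost surely. We apply Theorem 7 in $E'$ to $f(\xi')=\eta_0-D'\xi'$. Let $g'$ and $s$ be the corresponding quantities in (13), so that $\xi'-s\eta'$ is a positive multiple of $g'$.

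Let $\Omega$ be the set of unit vectors of $E'$ that are not of the form $\gamma_{E'}/\|\gamma_{E'}\|$ with $\gamma$ typical. Then $\sigma(\Omega)\le n^{-30}$. By Theorem 7(a), Theorem 7(b) with $a=n^{2/3}-8$, and Lemma 6, the probability that $g'\in\Omega$ or $s$ is not balanced is at most $n^{-28}$.

For the true conditional law of $\mathcal L'$, Theorem 7(c) and the Cauchy-Schwarz inequality bound this probability by $n\cdot n^{-14}$. Outside this event, $h_{E'}=\kappa\gamma_{E'}$ with $\kappa>0$ and $\gamma$ typical, which is (21). □

**Theorem 10.** *Under Assumption 1, there are positive constants $m_0,t_*,C_0$, depending only on $B$, such that for $m\ge m_0$ and every $t\in(0,t_*]$,*

$$\Pr\bigl(\nu(t)>C_0R\bigr)\le n^{-12}.$$

*Proof.* We assume the conclusions of Lemmas 8 and 9 and drop the subscript $s$. By (21), it suffices to prove that $\|(Wh)^i\|\le CR$ for all $i$. Put

$$w:=\|We\|,\qquad X:=\|Wh\| .$$

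Since $\|W\|\le1/2$, we have $w^2\le m/4$. By (4), $w^2\le\operatorname{tr}W^2$.

Substituting (21) and (7) into $\langle\dot x,\dot y\rangle=\langle\xi,\dot y\rangle=\langle\eta,\dot x\rangle=0$ gives

$$X^2=w^2+\langle(I-2\Pi)We,h\rangle, \tag{23}$$

$$\langle h,\Pi\xi\rangle=\langle We,\xi\rangle,\qquad\langle h,(I-\Pi)\eta\rangle=-\langle We,\eta\rangle. \tag{24}$$

We derive three estimates and then distinguish two cases.

*The coefficients $\alpha$ and $\beta$.* Multiply the equations in (24) by $\alpha$ and $\beta$, respectively, and add them. The mixed terms sum to $\alpha\beta\langle\xi,\eta\rangle=0$, so

$$\alpha^2\langle\xi,\Pi\xi\rangle+\beta^2\langle\eta,(I-\Pi)\eta\rangle=\alpha\bigl(\langle We,\xi\rangle-\kappa\langle\gamma,\Pi\xi\rangle\bigr)-\beta\bigl(\langle We,\eta\rangle+\kappa\langle\gamma,(I-\Pi)\eta\rangle\bigr).$$

Both $\Pi=\int_0^1\mathbf 1(\Pi>\lambda)\,d\lambda$ and $I-\Pi$ are averages of elements of $\mathcal Q\cup\{0\}$. By (20), $|\langle\gamma,\Pi\xi\rangle|\le\Lambda\|\xi\|$ and $|\langle\gamma,(I-\Pi)\eta\rangle|\le\Lambda\|\eta\|$. Lemma 8(a) and (b) now give

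$$|\alpha|+|\beta|\le\frac{C(w+\kappa\Lambda)}{\sqrt m},\qquad\|\alpha\xi+\beta\eta\|\le C_1(w+\kappa\Lambda), \tag{25}$$

where $C_1\ge1$ depends only on $B$.

*The linear term in* (23). For $\varsigma>0$, let $Q_\varsigma:=\mathbf 1(W\le\varsigma)$. We claim that

$$|\langle(I-2\Pi)WQ_\varsigma e,\gamma\rangle|\le4\Lambda\|WQ_\varsigma e\| .$$

On an eigenspace where $sD=z\le1$, the operator $(I-2\Pi)W$ equals $\sqrt z\,\varphi(z)$, where $\varphi(z):=(1-z)/(1+z)^2$. On this range, $\varphi$ decreases from 1 to 0, and $W=\sqrt z/(1+z)$ increases.

The part of $(I-2\Pi)WQ_\varsigma e$ with $z\le1$ is therefore an average of vectors $\sqrt s\,QD^{1/2}e$. Here $Q\in\mathcal Q\cup\{0\}$ corresponds to a set $\{z\le1,\ W\le\varsigma,\ \varphi(z)>\lambda\}$ with $0<\lambda<1$. Each such vector has norm at most $2\|WQ_\varsigma e\|$, because $\sqrt z\le2W$.

For $z>1$, the operator equals $-z^{-1/2}\varphi(1/z)$, and the same argument applies with $D^{-1/2}e$. The claim follows from (20). Together with (25), it yields

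$$|\langle(I-2\Pi)WQ_\varsigma e,h\rangle|\le C\|WQ_\varsigma e\|(w+\kappa\Lambda). \tag{26}$$

*The coefficient $\kappa$.* Let $r:=\lceil16C_1^2\Lambda^2\rceil$, which is less than $n$. Let $\varsigma$ now be the $r$th largest eigenvalue of $W$, and put

$$\bar W:=\min\{W,\varsigma\},\qquad\Phi:=(\operatorname{tr}\bar W^2)^{1/2}\ge\sqrt r\,\varsigma .$$

For $\lambda<\varsigma^2$, the projection $\mathbf 1(W^2>\lambda)$ belongs to $\mathcal Q$ and has rank at least $r$. Integrating the second line of (20) over $\lambda\in(0,\varsigma^2)$ gives $\|\bar W\gamma\|\ge\Phi/2$. By (25),

$$X\ge\|\bar Wh\|\ge\frac{\kappa\Phi}2-\varsigma C_1(w+\kappa\Lambda)\ge\frac{\kappa\Phi}4-\frac{C_1w}2 .$$

Consequently,

$$\kappa\Phi\le C(X+w). \tag{27}$$

*Case* (i): $\operatorname{tr}W^2\ge r$. Here $\Phi^2\ge\operatorname{tr}W^2-r/4\ge\frac34\operatorname{tr}W^2$, and so $\Lambda\le\Phi$. We use (26) with $Q_{1/2}=I$. Then (23) and (27) give $X^2\le Cw(X+w)$, whence $X\le Cw$. It follows from (27) that

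$$\kappa\le\frac{Cw}{(\operatorname{tr}W^2)^{1/2}},\qquad\kappa\Lambda\le Cw\le C\sqrt m .$$

The second inequality and (25) show that $|\alpha|+|\beta|\le C$. The first gives $\kappa\le C/\sqrt d$: use $w^2\le\operatorname{tr}W^2$ if $d\le d_0$, and use $w^2\le m$ and Lemma 8(c) if $d>d_0$. By (20) and Lemma 8(a),

$$\|h^i\|\le C\,\frac{\sqrt{Bd}+\Lambda}{\sqrt d}+CR\le CR .$$

Since $W$ is block diagonal, this is the required bound.

*Case* (ii): $\operatorname{tr}W^2<r$. By Lemma 8(c), $d\le d_0$. Hence $w\le\sqrt r\le CR$. The projection $I-Q_\varsigma$ has rank less than $r$, so (4) gives $\|(I-Q_\varsigma)e\|\le\sqrt r$. Also, $\|WQ_\varsigma e\|\le\min\{w,\Phi\}$. Splitting $e=(I-Q_\varsigma)e+Q_\varsigma e$ in (23) and using (26) and (27), we get

$$X^2\le w^2+\sqrt r\,X+C(w^2+\Lambda\kappa\Phi)\le C(r+\sqrt r\,X).$$

Thus $\|Wh\|=X\le C\sqrt r\le CR$. □

### 5.4. Complexity Bounds

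We can now prove the main result.

**Theorem 11.** *Suppose that Assumption 1 holds, and let $\exp(-n)\le\varepsilon\le1/2$. With probability at least $1-n^{-10}$, Algorithm 3 returns a point satisfying* (11) *after at most*

$$CR\log(1/\varepsilon)\ \text{ factorizations}\qquad\text{and}\qquad CR\log(2m)\log(m/\varepsilon)\ \text{ linear systems},$$

*where $R=(1+(\log m)/d)^{1/2}$ and $C$ depends only on $B$.*

*Proof.* The matrix $A$ has full row rank almost surely. Enlarge $m_0$ so that $t_0\le t_*$ for $m\ge m_0$, and take $C_0\ge1$.

If $m<m_0$, then Lemma 1 bounds $\nu$ by a constant. Moreover, (A3) gives $\lambda_1(\bar x^i),\lambda_1(\bar y^i)\ge B^{-2m_0}$. So (19), which holds for all $t\le1$, bounds $x(t_0)$ and $y(t_0)$ by a constant. Proposition 5 gives the result.

Let $m\ge m_0$. By Lemma 8(a), we may take $G=CR$ except with probability $n^{-13}$. Let $Y$ be the integral of $\nu(t)\,dt/t$ over the set of $t\in[\varepsilon/12,t_0]$ at which $\nu(t)>C_0R$. Lemma 1, Theorem 10, and Fubini's theorem give

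$$\mathbf EY\le\sqrt{2m}\,(n+3)\,n^{-12}.$$

By Markov's inequality, for large $m_0$ both $Y\le1/10$ and the bound $G=CR$ hold with probability at least $1-n^{-10}$. On this event, (10) holds with $\Delta_*=1/(10C_0R)$. Since $R\le C\sqrt{\log3m}$, we also have

$$(G/t_0)^2\log(2mG/t_0)\le CR^2(\log3m)^{3/2}\le CR\log^2(2m).$$

Proposition 5 completes the proof. □

The absolute criterion $\|H_{\rm FB}\|\le\varepsilon$ used in [2] is met by running the algorithm with tolerance $\varepsilon/\sqrt m$. For LP, the tolerance can be removed.

**Corollary 12.** *Let $\mathcal K=\mathbf R^n_+$. Suppose that Assumption 1 holds, that $\bar x_j,\bar y_j\ge n^{-B}$ for all $j$, and that $n$ is sufficiently large in terms of $B$. Run Algorithm 3 with $\varepsilon=n^{-B-4}$. With probability at least $1-1/n$, it stops after $O(\log^{3/2}n)$ factorizations and $O(\log^{5/2}n)$ linear systems, and its output $(x,y,p)$ yields the optimal basis $\{j\mid x_j>y_j\}$.*

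*Proof.* The counts follow from Theorem 11. Put $\delta:=n^{-3}$. Call an index $j$ *bad* if some optimal pair satisfies $x_j^*\le\delta\bar x_j$ and $y_j^*\le\delta\bar y_j$.

Fix $j$, and condition on everything except the length $\lambda$ of the $j$th column of $A$. The change of variables $(x_j,y_j)\mapsto(\lambda x_j,y_j/\lambda)$ makes the matrix independent of $\lambda$ and replaces $(\bar x_j,\bar y_j)$ by $(\lambda\bar x_j,\bar y_j/\lambda)$. If $j$ is bad, the displacements $(\xi,\eta)$ of the optimal pair in the new variables satisfy

$$-\xi_j\in[(1-\delta)\lambda\bar x_j,\ \lambda\bar x_j],\qquad-\eta_j\in[(1-\delta)\bar y_j/\lambda,\ \bar y_j/\lambda].$$

Suppose that $j$ is bad for two lengths with $\lambda<(1-\delta)\tilde\lambda$. Then $(\xi_j-\tilde\xi_j)(\eta_j-\tilde\eta_j)<0$. All the other coordinatewise products are nonpositive by complementarity. This contradicts $\langle\xi-\tilde\xi,\eta-\tilde\eta\rangle=0$.

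The bad values of $\log\lambda$ therefore lie in an interval of length $2\delta$. Since $\lambda^2$ is chi-square with $\ell$ degrees of freedom, the density of $\log\lambda$ is at most $\sqrt\ell$. Hence no index is bad, except with probability $2n^{-3/2}$.

Take an optimal basis and its basic pair $(x^*,y^*)$. If no index is bad, then $x_j^*>n^{-B-3}$ on the basis and $y_j^*>n^{-B-3}$ off it. Orthogonality gives $\langle x^*,y(t)\rangle+\langle x(t),y^*\rangle=nt^2$. For basic $j$ and $t\le\varepsilon/4$, it follows that $y_j(t)\le t/4$, and hence $x_j(t)\ge4t$. For nonbasic $j$, the roles of $x$ and $y$ are reversed. Lemma 4(a) completes the proof. □

*Remark 13.* A linear system can be solved in arithmetic depth $O(\log^2n)$ with polynomially many processors [20]. Thus, with high probability, the linear programs of Corollary 12 are solved exactly in polylogarithmic parallel time in the real-number model.

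## 6. Conclusion

Under Assumption 1, the smoothing path of a Gaussian SOCP moves slowly in every block, and a simple control of the smoothing parameter exploits this. The factor $\sqrt m$ of the worst-case theory is replaced by $(1+(\log m)/d)^{1/2}$ in the number of factorizations, and the total number of linear systems is polylogarithmic.

The result concerns Algorithm 3 rather than the line search method of [2]. We have not optimized the constants and make no claim about practical performance. The proof uses the rotation invariance of $\ker A$ and the proportionality condition (A1). Non-Gaussian matrices, very unbalanced dimensions, and semidefinite cones are not covered.
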